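\documentclass[10pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\DLD}{\mathcal{D}_\textnormal{LD}}
\newcommand{\calT}{\mathcal{T}}
\DeclareMathOperator{\Tr}{trace}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\title{Low-Rank Preconditioning for All Diagonal Scalings at Once}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We study preconditioners for $A+B$, where $B$ is a fixed real positive semidefinite matrix of order $n$ and $A$ is an arbitrary positive diagonal matrix. The rank $r$ correction of $A$ that minimises the Bregman log determinant divergence truncates $B$ after scaling it by $A$, so it changes with $A$. We ask what can be achieved when $B$ is compressed once, before $A$ is known, and is not consulted again when the preconditioner is assembled. We show that every $B$ has a summary of $O(nr\log(en/r))$ numbers which gives, for all $A$ simultaneously, a condition number of order
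\[
1+\frac1r\sum_{j=r+1}^{r+\lceil\sqrt{nr}\,\rceil}\lambda_j(A^{-1}B).
\]
This is within a factor $O(\sqrt{n/r})$ of the scaled truncation. For $r\geq\log_2 n$, no summary of fewer than $cnr$ bits guarantees a factor $c\sqrt{n/r}$, where $c>0$ is an absolute constant. For fixed $\varepsilon\in(0,1]$, we further show that $O(n^{4/3}r^{2/3}\log n)$ numbers suffice to attain the minimal divergence for every $A$, up to a factor $1+\varepsilon$ and an additive term $\varepsilon r$, and that $\Omega(n^{4/3}r^{2/3})$ bits are necessary when $r\leq cn$. The upper and lower bounds agree up to logarithmic factors when the condition number of $B$ is polynomial in $n$. The construction rests on a diagonal scaling that makes the dominant eigenspace of $B$ incoherent.
\end{abstract}

\section{Introduction}

We consider linear systems
\begin{equation}\label{eq:system}
Sx=b,\qquad S=A+B\in\R^{n\times n},
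\end{equation}
in which $B$ is positive semidefinite and fixed, while $A=\diag(a_1,\ldots,a_n)$ is positive definite and varies from one system to the next. Such families arise when Newton's method is applied to a convex quadratic plus a separable convex function. Examples are interior point methods for box-constrained quadratic programs and support vector machines, and Gaussian process classification. The entries of $A$ can range over many orders of magnitude, and they depend on the solutions of earlier systems. Products with $B$ are usually the main expense.

Let $Q=A^{1/2}$ and $G=Q^{-1}BQ^{-1}$. Bock and Andersen \cite{BA} compared the preconditioners
\begin{equation}\label{eq:two}
\tilde S_r=A+B_r,\qquad \widehat S_r=Q(I+G_r)Q,
\end{equation}
where $B_r$ and $G_r$ are truncated singular value decompositions (SVDs) of rank $r$. They showed that the \emph{scaled} preconditioner $\widehat S_r$ minimises the Bregman log determinant divergence to $S$ among positive semidefinite corrections of rank at most $r$, and that it gives the condition number $1+\lambda_{r+1}(G)$. The \emph{nonscaled} preconditioner $\tilde S_r$ can be far worse. It has one advantage, however: $B_r$ is computed only once, whereas $G_r$ requires new products with $B$ for every $A$. This raises the question of whether $B$ can be compressed in some other way, before the scaling is known, without losing what the scaling would have revealed.

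Our main contribution is an answer to this question with matching upper and lower bounds. A \emph{summary} of $B$ is data computed from $B$ alone, and we require the preconditioner to be assembled from the summary and $A$, with no further access to $B$. The quantity that governs the answer is
\begin{equation}\label{eq:theta}
\theta_r=\frac1r\sum_{j=r+1}^{r+\ell}\lambda_j(G),\qquad \ell=\lceil\sqrt{nr}\,\rceil .
\end{equation}
Theorem \ref{thm:main} shows that $O(nr\log(en/r))$ numbers give a condition number $O(1+\theta_r)$ for every positive diagonal $A$ at once. No assumption is made on $B$ or on the range of the entries of $A$, and the sum in \eqref{eq:theta} has only about $\sqrt{nr}$ terms, however slowly the spectrum decays. In particular, the loss relative to $\widehat S_r$ is at most a factor $O(\sqrt{n/r})$. Theorem \ref{thm:lower} shows that, for $r\geq\log_2n$, neither this factor nor the number of terms can be improved in order by a summary of fewer than $cnr$ bits, whatever its format. Theorems \ref{thm:div} and \ref{thm:lowerdiv} treat the divergence. For $r\leq cn$ and fixed $\varepsilon$, they identify $n^{4/3}r^{2/3}$ as the storage needed to minimise it for every $A$, up to a factor $1+\varepsilon$ and an additive term $\varepsilon r$. The upper bounds count real numbers and the lower bounds count bits. By Proposition \ref{prop:bits}, they match up to logarithmic factors on polynomially conditioned matrices $B$, which include our hard instances.

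Section \ref{sec:before} shows by example what goes wrong when a fixed low-rank matrix is added to $A$. Section \ref{sec:sketch} proves that one Gaussian sketch of a factor of $B$ serves all scalings, although with the whole spectral tail in place of \eqref{eq:theta}. In Section \ref{sec:splitting} we shorten the tail by splitting $B$, and we derive the consequences for the divergence and for some nondiagonal $A$. The lower bounds are proved in Section \ref{sec:lower}, and Section \ref{sec:summary} lists what remains open.

\subsection{Related Work}

The optimality of the scaled truncation also appears in the study of Bayesian inverse problems \cite{Spantini}, and it was extended to indefinite remainders in \cite{BA2}. Randomised Nystr\"om preconditioning \cite{FTU} treats $A=\mu I$, where scaling commutes with truncation and one approximation of $B$ serves every $\mu$. For a single $A$ that is independent of the sketch, a bound of the type in Theorem \ref{thm:plain} follows from the approximate matrix products of \cite{CNW}. Averages over the spectral tail also govern the sketched preconditioners of \cite{DMY}. These results do not cover all diagonal $A$ simultaneously.

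In interior point methods it is common to replace $B$ by a fixed low-rank matrix \cite{FS}, to update an earlier preconditioner \cite{Bellavia}, or to sketch again at each iteration \cite{CSU}. Reusing one random test matrix across a parametrised family is analysed in \cite{KL}. Optimal diagonal preconditioning \cite{JLMSST} is a different problem, since the diagonal matrix is there the output and here the input. A sketch that approximates every value of a general positive semidefinite quadratic form needs $\Omega(n^2)$ bits \cite{Andoni}, so compression is possible here only because of the term $A$. We are not aware of earlier upper or lower bounds for summaries that serve every diagonal scaling.

Our proofs borrow several ideas. Lemma \ref{lem:transfer} extends the transfer principle of Oliveira \cite{Oliveira}, which is based on Maurey's sampling argument, by combining it with column subset selection \cite{GS}. Lemma \ref{lem:gauss} is the restricted isometry property for a redundant dictionary \cite{RSV}. The scaling in Lemma \ref{lem:balance} is a relative of the radial isotropic position of Barthe and Forster \cite{Barthe,Forster} and of the coherence-reducing weights of \cite{CLMMPS}. Those constructions control the leverage scores of a whole column space, whereas ours controls a dominant eigenspace that itself depends on the scaling.

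\subsection{Notation \& Preliminaries}

All matrices are real, logarithms are natural unless indicated, and $1\leq r\leq n$. The letters $c$ and $C$ denote positive absolute constants, which we have not optimised. Eigenvalues are in nonincreasing order, with $\lambda_j=0$ for $j>n$. We write $\preceq$ for the semidefinite order, $\|x\|_X^2=x^\top Xx$, and $\kappa(P,S)$ for the ratio of the extreme eigenvalues of $P^{-1}S$. Thus $S\preceq P\preceq KS$ implies $\kappa(P,S)\leq K$. For an index set $T$, the diagonal projector onto its coordinates is $I_T$.

\begin{definition}
We write $X\preceq_kX'$ if $x^\top Xx\leq x^\top X'x$ for every $x$ with at most $k$ nonzero entries. For $X\succeq0$ and a given $A$, the scaled tail of $X$ is
\[
\tau_k(X)=\sum_{j>k}\lambda_j(Q^{-1}XQ^{-1}).
\]
\end{definition}

The divergence is $\DLD(P,S)=\Tr(PS^{-1})-\log\det(PS^{-1})-n$. It is nonnegative and invariant under congruence. The function $\gamma(t)=\log(1+t)-t/(1+t)$ is increasing for $t\geq0$ and satisfies
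\begin{equation}\label{eq:gamma}
\max\Big\{\frac{t^2}{2(1+t)^2},\ \log(1+t)-1\Big\}\leq\gamma(t)\leq\min\Big\{\frac{t^2}{2},\ \frac t4\Big\}.
\end{equation}
For $X\succeq0$, direct calculation gives
\begin{equation}\label{eq:gain}
\DLD(Q(I+X)Q,S)=\sum_{j}\gamma(\lambda_j(G))-g(X),\qquad g(X)=\log\det(I+X)-\Tr\big((I+G)^{-1}X\big).
\end{equation}
The minimum over $\rank(X)\leq r$ is attained at $G_r$ \cite{BA} and equals
\[
\Delta_r=\DLD(\widehat S_r,S)=\sum_{j>r}\gamma(\lambda_j(G)).
\]

We use three further published results.
\begin{itemize}
\item[(F1)] Every matrix $Y$ has a set of at most $2k$ columns such that the orthogonal projector $\Pi$ onto their span satisfies $\|Y-\Pi Y\|_F^2\leq2\sum_{j>k}\lambda_j(Y^\top Y)$ \cite{GS}.
\item[(F2)] With probability at least $1-2e^{-t^2/2}$, the singular values of an $m\times k$ standard Gaussian matrix, $k\leq m$, lie within $\sqrt k+t$ of $\sqrt m$ \cite{DS}.
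\item[(F3)] Let $\Phi$ have at most $n$ rows and a fixed sparsity pattern with at most $k\geq1$ entries in each row and column. If these entries are independent uniform signs, then $\E\|\Phi\|_2\leq C(\sqrt k+\sqrt{\log n})$ \cite{BvH}.
\end{itemize}

\section{Truncating Before Scaling}\label{sec:before}

We begin with a diagonal example. Let
\[
B=\diag(2,\ldots,2,1),\qquad A=\diag(2,\ldots,2,\eta),\qquad 0<\eta<1 .
\]
Then $G=\diag(1,\ldots,1,1/\eta)$, and the scaled truncation of rank one gives the condition number $2$. Every truncation of $B$ of rank $1\leq m<n$ discards the last coordinate, so $\kappa(\tilde S_m,S)=1+1/\eta$. The loss is unbounded, even with rank $n-1$.

A different low-rank matrix can make the loss finite, but it cannot make it smaller than a multiple of $n/m$.

\begin{proposition}\label{prop:fixed}
Let $B=I$ and let $\widehat B\succeq0$ have rank at most $m$, where $1\leq m<n$. There is a positive diagonal $A$ with $\lambda_2(G)=1$ such that $\kappa(\mu A+\widehat B,S)\geq n/(4m)$ for every $\mu>0$.
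\end{proposition}
\begin{proof}
Let $\widehat B_{ii}=\beta$ be the smallest diagonal entry of $\widehat B$. Set $a_i=m/n$ and $a_j=1$ for $j\neq i$, so that $I\preceq S\preceq2I$. For $P=\mu A+\widehat B$ we have $\lambda_1(P)\geq\max\{\mu,n\beta/m\}$, by considering a diagonal entry of $P$ and the trace of $\widehat B$. Hence $\lambda_n(P)\leq\mu m/n+\beta\leq(2m/n)\lambda_1(P)$.
\end{proof}

The next section attains the order $n/m$ up to a logarithm. To reach $\sqrt{n/m}$, we shall have to let $A$ decide which rows of the stored factor are used.

\section{Preconditioners from a Single Sketch}\label{sec:sketch}

In this section we show that a matrix which approximates all small principal submatrices of $B$ approximates $B$ under every diagonal scaling. The first step is deterministic.

\begin{lemma}\label{lem:transfer}
Let $X,X'\succeq0$ and $X\preceq_{3k}X'$. Then, for every positive diagonal $A$,
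\[
\textnormal{(i)}\quad X\preceq X'+\frac2k\,\tau_k(X')\,A,\qquad\qquad\textnormal{(ii)}\quad\tau_{2k}(X)\leq2\tau_k(X').
\]
\end{lemma}
\begin{proof}
Apply (F1) to $(X')^{1/2}Q^{-1}$, and let $J$ index the selected columns. For each $i$, let $y_i$ minimise $\|y\|_{X'}$ over $y\in e_i+\operatorname{span}\{e_j:j\in J\}$, with $y_i=0$ for $i\in J$. Then $y_i$ is supported on $J\cup\{i\}$ and
\begin{equation}\label{eq:css}
\sum_i\|y_i\|_{X'}^2/a_i\leq2\tau_k(X').
\end{equation}
Fix $x\neq0$. The vector $z=x-\sum_ix_iy_i$ is supported on $J$. Let $\xi$ equal $x_iy_i/p_i$ with probability $p_i=a_ix_i^2/\|x\|_A^2$, and let $\tilde x$ be $z$ plus the average of $k$ independent copies of $\xi$. Then $\E\tilde x=x$, and $\tilde x$ has at most $3k$ nonzero entries. Therefore
\[
\|x\|_X^2\leq\E\|\tilde x\|_X^2\leq\E\|\tilde x\|_{X'}^2\leq\|x\|_{X'}^2+\frac1k\E\|\xi\|_{X'}^2\leq\|x\|_{X'}^2+\frac{\|x\|_A^2}{k}\sum_i\frac{\|y_i\|_{X'}^2}{a_i},
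\]
and (i) follows from \eqref{eq:css}.

The matrix with columns $X^{1/2}y_i/\sqrt{a_i}$ differs from $X^{1/2}Q^{-1}$ by a matrix of rank at most $|J|\leq2k$. The Eckart--Young theorem gives $\tau_{2k}(X)\leq\sum_i\|y_i\|_X^2/a_i$. Each $y_i$ has at most $3k$ nonzero entries, so (ii) also follows from \eqref{eq:css}.
\end{proof}

The hypothesis of Lemma \ref{lem:transfer} does not involve $A$, and it concerns only finitely many subspaces. It can therefore be secured by a union bound.

\begin{lemma}\label{lem:gauss}
Let $X=FF^\top$, $0<\delta\leq1$ and $m=\lceil C\delta^{-2}r\log(en/r)\rceil$. Let $\Omega$ be a standard Gaussian matrix with $m$ columns and $Z=F\Omega/((1-\delta/6)\sqrt m)$. With probability at least $1-e^{-r}/2$, the matrix $\widehat X=ZZ^\top$ satisfies
\begin{equation}\label{eq:sparse}
X\preceq_{12r}\widehat X\preceq_{12r}(1+\delta)X .
\end{equation}
\end{lemma}
\begin{proof}
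There are at most $(en/r)^{12r}$ supports of size $\min\{12r,n\}$. For each of them, the vectors $F^\top x$ fill a subspace of dimension at most $12r$. If $C$ is large, (F2) with $t=\delta\sqrt m/12$ shows that $\Omega^\top/\sqrt m$ preserves norms on this subspace within the factors $1\pm\delta/6$, except with probability $2e^{-\delta^2m/288}$. We sum over the supports and use $(1+\delta/6)^2\leq(1+\delta)(1-\delta/6)^2$.
\end{proof}

If $m>n$ we take $Z=X^{1/2}$ instead, so we may always assume $m\leq n$. The error under a given scaling can now be bounded from the sketch itself.

\begin{proposition}\label{prop:sketch}
Suppose that $X,\widehat X\succeq0$ satisfy \eqref{eq:sparse}. For every positive diagonal $A$, the number $\sigma(\widehat X)=\tau_{2r}(\widehat X)/r$ satisfies
\[
X\preceq\widehat X+\sigma(\widehat X)A,\qquad\widehat X\preceq(1+\delta)\big(X+\sigma(\widehat X)A\big),\qquad\sigma(\widehat X)\leq\frac4r\tau_r(X).
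\]
\end{proposition}
\begin{proof}
Lemma \ref{lem:transfer} for the pair $(X,\widehat X)$ with $k=2r$ gives the first inequality, and also $\tau_{4r}(X)\leq2r\sigma(\widehat X)$. Part (i) for the pair $(\widehat X,(1+\delta)X)$ with $k=4r$ then gives the second. Part (ii) for the latter pair with $k=r$ gives the third.
\end{proof}

\begin{theorem}\label{thm:plain}
Let $\widehat B$ be the sketch of $B\succeq0$ from Lemma \ref{lem:gauss}. With probability at least $1-e^{-r}/2$, the preconditioner $P=(1+\sigma(\widehat B))A+\widehat B$ satisfies
\[
\kappa(P,S)\leq\max\Big\{1+\delta,\ 1+\frac{12}r\sum_{j>r}\lambda_j(G)\Big\}
\]
for all positive diagonal $A$ simultaneously.
\end{theorem}
\begin{proof}
By Proposition \ref{prop:sketch}, $S\preceq P\preceq(1+3\sigma(\widehat B))A+(1+\delta)B$ and $\sigma(\widehat B)\leq4\tau_r(B)/r$.
\end{proof}

This construction costs $m$ products with a factor of $B$, once and for all. It is already within a constant of $\widehat S_r$ when the scaled spectrum decays fast enough. Indeed, if $\lambda_j(G)\leq\lambda_{r+1}(G)((r+1)/j)^{\alpha}$ for all $j>r$ and some $\alpha>1$, then $\tau_r(B)/r\leq\frac{\alpha+1}{\alpha-1}\lambda_{r+1}(G)$. For a flat tail, the bound loses a factor of order $n/r$.

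\section{A Splitting for All Scalings}\label{sec:splitting}

We now remove all but about $\sqrt{nr}$ terms from the sum in Theorem \ref{thm:plain}. The plan is to write $B$ as a matrix of rank $O(\ell)$ plus a remainder which, for any $A$, is harmless outside a set of $O(nr/\ell)$ coordinates. The two sizes balance at the value of $\ell$ in \eqref{eq:theta}.

The splitting is a truncation of $B$ in one particular scaling. Let
\[
p=\lceil\log_2n\rceil+1,\qquad\psi(t)=\frac{t^p}{1+t^p},
\]
so that $\psi(H)$ is a smooth substitute for the projector onto the eigenvectors of $H$ with eigenvalues above one. We choose the scaling that spreads this projector evenly over the coordinates.

\begin{lemma}\label{lem:balance}
Let $B$ be positive definite and $\ell<n/3$. There is a positive diagonal $W$ such that $H=W^{1/2}BW^{1/2}$ satisfies
\begin{equation}\label{eq:balance}
\frac{\ell}{2n}\leq\psi(H)_{ii}\leq\frac{3\ell}{2n},\qquad i=1,\ldots,n.
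\end{equation}
It can be found with $O(n^2\log n\,\log(2\kappa_2(B)))$ evaluations of $\psi$ at a matrix, where $\kappa_2(B)$ is the condition number of $B$.
\end{lemma}
\begin{proof}
We may assume $\|B\|_2=1$. Put $W=\diag(e^{u_1},\ldots,e^{u_n})$ and
\[
f(u)=\frac1p\log\det(I+H^p)-\frac\ell n\sum_iu_i .
\]
The derivative of $H$ in the direction $v$ is $(VH+HV)/2$, where $V=\diag(v)$. Hence $\partial f/\partial u_i=\psi(H)_{ii}-\ell/n$. Let $t_j$ be the eigenvalues of $H$, and let $\tilde V$ represent $V$ in its eigenbasis. The divided difference formula for the derivative of a matrix function \cite[Chapter V]{Bhatia} gives
\[
v^\top\nabla^2f(u)\,v=\sum_{j,k}\tilde V_{jk}^2\,\frac{t_j+t_k}2\cdot\frac{\psi(t_j)-\psi(t_k)}{t_j-t_k},
\]
where the quotient is a derivative if $t_j=t_k$. The function $y\mapsto\psi(e^y)$ takes values in $[0,1]$ and has slope between $0$ and $p/4$. With $y=|\log(t_j/t_k)|$, the coefficient of $\tilde V_{jk}^2$ is therefore nonnegative and at most
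\[
\tfrac12\coth(y/2)\min\{1,py/4\}\leq\big(\tfrac12+\tfrac1y\big)\min\{1,py/4\}\leq p .
\]
By continuity this also holds for $y=0$. Thus $0\preceq\nabla^2f\preceq pI$.

Next, $p^{-1}\log(1+t^p)\geq\max\{0,\log t\}\geq(\ell/n)\log t$. This gives $f(u)\geq(\ell/n)\log\det B\geq-\ell\log\kappa_2(B)$, while $f(0)\leq n$. As long as \eqref{eq:balance} fails, we have $\|\nabla f\|_2>\ell/(2n)$, and a gradient step with step size $1/p$ lowers $f$ by at least $\ell^2/(8pn^2)\geq1/(8pn)$. Gradient descent from $u=0$ thus reaches \eqref{eq:balance} within $8pn(n+\ell\log\kappa_2(B))$ steps.
\end{proof}

The next result is the key to the construction. It says that no other scaling can magnify many coordinates by much more than the balanced scaling does, unless it also creates a heavy spectral tail.

\begin{proposition}\label{prop:split}
Every $B\succeq0$ can be written as $B=B^{(1)}+B^{(2)}$, with $B^{(1)},B^{(2)}\succeq0$, in such a way that
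\[
\rank(B^{(1)})\leq3\ell,\qquad B^{(2)}\preceq D=\diag(d_1,\ldots,d_n),
\]
and, for every positive diagonal $A$, at most $10\ell$ indices satisfy $d_i>\theta_ra_i$. The matrices $B^{(1)}$, $B^{(2)}$ and $D$ do not depend on $A$.
\end{proposition}
\begin{proof}
If $\ell\geq n/3$, take $B^{(1)}=B$ and $D=0$. Otherwise $r<n$, and we first assume that $B$ is positive definite. Take $W=\diag(w_i)$ and $H$ from Lemma \ref{lem:balance}. Since $\Tr\psi(H)\leq3\ell/2$, at most $3\ell$ eigenvalues of $H$ exceed one. Let $H^{(1)}$ be the corresponding part of the eigendecomposition, and set
\[
B^{(1)}=W^{-1/2}H^{(1)}W^{-1/2},\qquad B^{(2)}=B-B^{(1)},\qquad D=W^{-1}.
\]
Then $0\preceq H-H^{(1)}\preceq I$ gives $0\preceq B^{(2)}\preceq D$.

It remains to count the indices. Let $y_i$ be the columns of $B^{1/2}$, and put
\[
R=\sum_iw_iy_iy_i^\top,\qquad\Gamma=R^{-1}\psi(R).
\]
The matrices $R$ and $H$ have the same eigenvalues, and an SVD of $B^{1/2}W^{1/2}$ shows that
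\begin{equation}\label{eq:lev}
\psi(H)_{ii}=w_i\,y_i^\top\Gamma y_i .
\end{equation}
We have $\psi(t)/t\leq1$ for all $t>0$. Moreover, $\psi(t)/t\leq2\psi(t)$ for $t\geq1/2$ and $\psi(t)/t\leq1/n$ for $t<1/2$. Consequently,
\begin{equation}\label{eq:Gamma}
0\preceq\Gamma\preceq I,\qquad\Gamma^{1/2}R\,\Gamma^{1/2}\preceq I,\qquad\Tr\Gamma\leq3\ell+1\leq4\ell .
\end{equation}

Now fix $A$, note that $\theta_r>0$, and let $J=\{i:d_i>\theta_ra_i\}$ and $R_J=\sum_{i\in J}w_iy_iy_i^\top$. Since $w_i<1/(\theta_ra_i)$ on $J$, we have
\[
R_J\preceq R,\qquad R_J\preceq\theta_r^{-1}B^{1/2}A^{-1}B^{1/2}.
\]
The second inequality implies $\lambda_j(R_J)\leq\lambda_j(G)/\theta_r$. Write $R_J=R'+R''$, where $R'$ consists of the $r$ leading terms of the eigendecomposition. The matrix $\Gamma^{1/2}R'\Gamma^{1/2}$ has rank at most $r$ and norm at most one, so $\Tr(\Gamma R')\leq r$. By \eqref{eq:Gamma} and Ky Fan's maximum principle,
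\[
\Tr(\Gamma R'')\leq\sum_{j=r+1}^{r+4\ell}\lambda_j(R_J)\leq\frac4{\theta_r}\sum_{j=r+1}^{r+\ell}\lambda_j(G)=4r .
\]
Together with \eqref{eq:balance} and \eqref{eq:lev}, this yields
\[
\frac{\ell}{2n}|J|\leq\sum_{i\in J}\psi(H)_{ii}=\Tr(\Gamma R_J)\leq5r,
\]
so $|J|\leq10nr/\ell\leq10\ell$.

Equations \eqref{eq:balance}, \eqref{eq:lev} and \eqref{eq:Gamma} also give
\begin{equation}\label{eq:dbound}
d_i\leq2nB_{ii}/\ell .
\end{equation}
For singular $B$, we apply the above to $B+\eta I$ and let $\eta\to0$. By \eqref{eq:dbound}, the three matrices converge along a subsequence. The rank bound and the semidefinite inequalities pass to the limit. So does the count for each $A$, because $\theta_r$ is continuous in $B$ and the inequality $d_i>\theta_ra_i$ is strict.
\end{proof}

We can now define the preconditioner. Fix $0<\delta\leq1$. The \emph{summary} of $B$ consists of $D$ and the factors $Z_1,Z_2\in\R^{n\times m}$ obtained by applying Lemma \ref{lem:gauss} to $B^{(1)}$ and $B^{(2)}$. Given $A$, we proceed as follows.
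\begin{enumerate}
\item Let $T$ contain the $\min\{10\ell,n\}$ indices with the largest ratios $d_i/a_i$. Let $\rho$ be the largest ratio outside $T$, or zero if there is none.
\item Put $\widehat B_1=Z_1Z_1^\top$ and $\widehat B_T=I_TZ_2Z_2^\top I_T$, and compute
\[
\nu=\sigma(\widehat B_1)+(1+\delta)\sigma(\widehat B_T)+2\rho/\delta .
\]
\item Set
\begin{equation}\label{eq:P}
P=(1+\nu)A+\widehat B_1+(1+\delta)\widehat B_T .
\end{equation}
\end{enumerate}
The numbers $\sigma(\cdot)$ come from the eigenvalues of two $m\times m$ Gram matrices. Hence the set-up takes $O(nm^2)$ operations, and $P^{-1}$ can be applied in $O(nm)$ operations by the Woodbury identity.

\begin{theorem}\label{thm:main}
Let $B\succeq0$, $1\leq r\leq n$ and $0<\delta\leq1$. The summary above consists of $O(\delta^{-2}nr\log(en/r))$ numbers. With probability at least $1-e^{-r}$, the preconditioner \eqref{eq:P} satisfies
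\[
S\preceq P\preceq KS,\qquad K=\max\{(1+\delta)^3,\ 1+5\nu\},\qquad\nu\leq100\,\theta_r/\delta,
\]
for all positive diagonal $A$ simultaneously. In particular, for $\delta=1$,
\[
\kappa(P,S)\leq8+500\,\theta_r\leq1000\sqrt{n/r}\,\big(1+\lambda_{r+1}(G)\big).
\]
If $B$ is positive definite, the summary can be computed with a number of arithmetic operations and eigendecompositions that is polynomial in $n$ and $\log\kappa_2(B)$.
\end{theorem}
\begin{proof}
Assume that both sketches satisfy \eqref{eq:sparse}. This event does not involve $A$ and has the stated probability. Fix $A$ and let $B_T=I_TB^{(2)}I_T$. Multiplication by $I_T$ does not enlarge the support of a vector, so the pair $(B_T,\widehat B_T)$ also satisfies \eqref{eq:sparse}.

Write $x=I_Tx+x'$. Then $\|x'\|_{B^{(2)}}^2\leq\|x'\|_D^2\leq\rho\|x\|_A^2$. The triangle inequality and $(s+t)^2\leq(1+\delta)s^2+(2/\delta)t^2$ give
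\begin{equation}\label{eq:mask}
B^{(2)}\preceq(1+\delta)B_T+\frac{2\rho}\delta A,\qquad B_T\preceq(1+\delta)B^{(2)}+\frac{2\rho}\delta A .
\end{equation}
The first inequality of Proposition \ref{prop:sketch}, applied to both sketches, and the first inequality of \eqref{eq:mask} yield $S\preceq P$. The respective second inequalities yield
\begin{align*}
\widehat B_1&\preceq(1+\delta)B^{(1)}+2\sigma(\widehat B_1)A,\\
(1+\delta)\widehat B_T&\preceq(1+\delta)^3B^{(2)}+\big(2(1+\delta)\sigma(\widehat B_T)+8\rho/\delta\big)A .
\end{align*}
Hence $P\preceq(1+5\nu)A+(1+\delta)^3B\preceq KS$.

Finally, we bound $\nu$. Proposition \ref{prop:split} gives $\rho\leq\theta_r$. By monotonicity and interlacing, the $j$th eigenvalues of $Q^{-1}B^{(1)}Q^{-1}$ and $Q^{-1}B_TQ^{-1}$ are at most $\lambda_j(G)$. These matrices have rank at most $3\ell$ and $10\ell$, so
\[
\tau_r(B^{(1)})\leq3r\theta_r,\qquad\tau_r(B_T)\leq10r\theta_r .
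\]
The third inequality of Proposition \ref{prop:sketch} now gives $\nu\leq(12+80+2/\delta)\theta_r\leq100\theta_r/\delta$. The bound for $\delta=1$ uses $\theta_r\leq2\sqrt{n/r}\,\lambda_{r+1}(G)$, and the cost follows from Lemma \ref{lem:balance}.
\end{proof}

The number $K$ is computed from the summary, so each preconditioner comes with a bound on its own condition number. The preconditioned conjugate gradient method reduces the error in the energy norm by a factor $\epsilon$ in $O(\sqrt K\log(2/\epsilon))$ iterations. Since the guarantee is uniform in $A$, it holds along any sequence of systems, even if each $A$ is chosen with knowledge of the summary and of all earlier iterates.

\subsection{Near-Minimisers of the Bregman Divergence}

We next return to preconditioners of the form $Q(I+X)Q$ with $\rank(X)\leq r$. A spectral approximation of $S$ is enough to find a good one.

\begin{lemma}\label{lem:trunc}
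Suppose that $S\preceq P\preceq KS$, and let $\tilde G=K^{-1}Q^{-1}PQ^{-1}-I$. Let $X$ consist of the $r$ leading terms of the eigendecomposition of $\tilde G$, with negative eigenvalues replaced by zero. Then
\[
\DLD(Q(I+X)Q,S)\leq\Delta_r+r\log K .
\]
\end{lemma}
\begin{proof}
We have $(I+G)/K\preceq I+\tilde G\preceq I+G$. For $j\leq r$, the eigenvalues $x_j=\lambda_j(X)$ therefore satisfy $(1+\lambda_j(G))/K\leq1+x_j\leq1+\lambda_j(G)$, which implies $\gamma(\lambda_j(G))-\gamma(x_j)\leq\log K$. Since $(I+G)^{-1}\preceq(I+\tilde G)^{-1}$, we also have $g(X)\geq\sum_{j\leq r}\gamma(x_j)$. The result follows from \eqref{eq:gain}.
\end{proof}

\begin{theorem}\label{thm:div}
Let $1\leq r\leq n$ and $0<\varepsilon\leq1$. Every $B\succeq0$ has a summary of $O(\varepsilon^{-14/3}n^{4/3}r^{2/3}\log(2n))$ numbers from which, for every positive diagonal $A$, one can compute $X\succeq0$ with $\rank(X)\leq r$ and
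\[
\DLD(Q(I+X)Q,S)\leq(1+\varepsilon)\Delta_r+\varepsilon r .
\]
\end{theorem}
\begin{proof}
Let $k=\lceil C\varepsilon^{-8/3}n^{1/3}r^{2/3}\rceil$. If $k>n$, we store $B$. Otherwise we take a summary that satisfies Theorem \ref{thm:main} with $k$ in place of $r$ and $\delta=\varepsilon/3$, and apply Lemma \ref{lem:trunc}. With $\omega=\Delta_r/r$, it suffices to show that $\log K\leq\varepsilon(1+\omega)$. Since $3\log(1+\delta)\leq\varepsilon$, only the term $1+5\nu\leq1+1500\,\theta_k/\varepsilon$ needs attention.

For $C\geq3$ we have $k-r\geq2r/\varepsilon$, so $\gamma(\lambda_j(G))\leq\Delta_r/(k-r)\leq\varepsilon\omega/2$ for all $j>k$. The two lower bounds in \eqref{eq:gamma} then give
\[
1+\lambda_j(G)\leq e^{1+\varepsilon\omega/2}\quad(j>k),\qquad\sum_{j>k}\lambda_j(G)^2\leq2e^{2+\varepsilon\omega}\,r\omega .
\]
The sum defining $\theta_k$ has at most $2\sqrt{nk}$ terms. By the Cauchy--Schwarz inequality,
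\[
\theta_k\leq2e\,n^{1/4}r^{1/2}k^{-3/4}\sqrt\omega\,e^{\varepsilon\omega/2}\leq2eC^{-3/4}\varepsilon^2\sqrt\omega\,e^{\varepsilon\omega/2}.
\]
For large enough $C$, it follows that
\[
\log(1+5\nu)\leq\log\big(1+\varepsilon\sqrt\omega\,e^{\varepsilon\omega/2}\big)\leq\varepsilon\omega/2+\varepsilon\sqrt\omega\leq\varepsilon(1+\omega).\qedhere
\]
\end{proof}

\subsection{Other Admissible Sets}

Theorem \ref{thm:main} extends to any family whose inverses are generated by a fixed set of vectors.

\begin{corollary}\label{cor:dict}
Let $B\succeq0$, and let $V\in\R^{n\times N}$ be fixed with rank $n$. There is a summary of $O(Nr\log(eN/r))$ numbers which, together with $V$, gives a preconditioner with
\[
\kappa(P,S)\leq8+\frac{500}r\sum_{j=r+1}^{r+\lceil\sqrt{Nr}\,\rceil}\lambda_j(A^{-1}B)
\]
for every $A=(VWV^\top)^{-1}$, where $W$ is a given positive diagonal matrix.
\end{corollary}
\begin{proof}
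The identity $(I+A^{-1}B)V=V(I+WV^\top BV)$ implies $S^{-1}=V(W^{-1}+V^\top BV)^{-1}V^\top$. The matrices $WV^\top BV$ and $A^{-1}B$ have the same nonzero eigenvalues. Let $P_N$ be the preconditioner of Theorem \ref{thm:main} for $W^{-1}+V^\top BV$ with $\delta=1$, and take $P^{-1}=VP_N^{-1}V^\top$.
\end{proof}

In the weak constraint data assimilation problem considered in \cite{BA}, the definite term is $\mathbf L^\top\mathbf D^{-1}\mathbf L$. Taking $V=\mathbf L^{-1}$ shows that, for fixed model and observation terms, one summary serves every diagonal covariance $\mathbf D$.

\subsection{Finite Word Length}

To compare with the lower bounds, we need to count bits. The statement concerns storage only, and the set-up is still carried out in exact arithmetic.

\begin{proposition}\label{prop:bits}
Suppose that $\varkappa^{-1}I\preceq B\preceq I$. The summary of Theorem \ref{thm:main} can be stored with $O(\log(2n\varkappa/\delta))$ bits per number, provided that $(1+\delta)^3$ is replaced by $1+13\delta$ and the absolute constants are enlarged. Theorem \ref{thm:div} then holds with $O(\log(2n\varkappa/\varepsilon))$ bits per number.
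\end{proposition}
\begin{proof}
Let $\zeta=\delta/(n\varkappa)$, so that $\zeta I\preceq(\delta/n)B$. Apply Lemma \ref{lem:gauss} with accuracy $\delta/4$ to $B^{(1)}+\zeta I$ and $B^{(2)}+\zeta I$. Multiply the factors by $1+\delta/8$, and round them with an error of spectral norm at most $\delta\sqrt\zeta/16$. Both shifted matrices dominate $\zeta I$, so the rounded factors satisfy \eqref{eq:sparse} for these matrices. Their entries are at most $2$ in modulus, which gives the word length.

If $D\neq0$, then $d_i\leq2n$ by \eqref{eq:dbound}. Also $1/2\leq1-\psi(H)_{ii}\leq(H^{-1})_{ii}\leq\varkappa d_i$. We round each $d_i$ up to a power of two, after which $\rho\leq2\theta_r$.

In the proof of Theorem \ref{thm:main}, the bound $S\preceq P$ is unchanged, and the upper bound on $P$ gains at most $6\zeta I\preceq6\delta B$. The shifted matrices are dominated by $2B$, so the bound on the tail of the masked matrix at most doubles. For $j>3\ell+r$, Weyl's inequality bounds the $j$th scaled eigenvalue of $B^{(1)}+\zeta I$ by $\lambda_{r+1}(\zeta A^{-1})\leq\lambda_{r+1}(G)/n$. Hence $\tau_r(B^{(1)}+\zeta I)\leq7r\theta_r$, and $\nu\leq C\theta_r/\delta$. The proof of Theorem \ref{thm:div} applies with $\delta=\varepsilon/13$. In the case where it stores all of $B$, the summary of Theorem \ref{thm:main} with $r=n$ does the same job.
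\end{proof}

\section{Lower Bounds}\label{sec:lower}

In this section we show that no other way of compressing $B$ does substantially better.

\begin{definition}
An $M$-bit scheme consists of an encoder, which maps $B$ to a string in $\{0,1\}^M$, and a decoder, which maps this string and a positive diagonal $A$ to a matrix. Both are arbitrary measurable maps, and they may share a random variable that is independent of $A$ and $B$.
\end{definition}

We shall require success only with probability $2/3$ for each fixed pair $(A,B)$. This is weaker than the simultaneous guarantee of the preceding section.

The hard matrices contain many overlapping low-rank terms, each of which a suitable scaling exposes as a group of outliers. Let $r$, $k$ and $s$ be positive integers such that
\begin{equation}\label{eq:params}
r\text{ divides }k,\qquad\log_2n\leq k\leq s\leq\sqrt{nk},
\end{equation}
and put $q=\lfloor n/s\rfloor\geq n/(2s)$. We choose $k/r$ partitions of $\{1,\ldots,qs\}$ into $q$ sets of size $s$, such that sets from different partitions share at most $12k$ indices. Such partitions exist. Indeed, if they are drawn independently and uniformly, two given sets share at least $12k$ indices with probability at most
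\[
\binom s{12k}q^{-12k}\leq\Big(\frac{es}{12kq}\Big)^{12k}\leq2^{-12k},
\]
because $s/q\leq2k$, and there are at most $n^2$ pairs of sets.

Let $\calT$ be the resulting list of $kq/r$ sets. For $T\in\calT$, let $\Sigma_T\in\R^{n\times r}$ have independent uniform signs in the rows indexed by $T$ and zeros elsewhere. These matrices are drawn independently, and we set
\begin{equation}\label{eq:hard}
B=I+\frac1k\sum_{T\in\calT}\Sigma_T\Sigma_T^\top .
\end{equation}
Each partition contributes a block diagonal matrix of norm at most $rs/k$, so $I\preceq B\preceq(n+1)I$.

\begin{lemma}\label{lem:hard}
There is an absolute constant $C_0\geq1$ for which the following statements hold.
\begin{enumerate}
\item[(i)] For each $T\in\calT$, we have $I_TBI_T=k^{-1}\Sigma_T\Sigma_T^\top+E_T$, where $0\preceq E_T\preceq C_0I_T$ with probability at least $3/4$.
\item[(ii)] For each $T\in\calT$, let $U_T$ be a matrix with at most $r$ orthonormal columns, determined by the string and the shared randomness of an $M$-bit scheme. Suppose that $\beta>0$, that $s\geq12r/\beta$, and that for each $T$ we have $\|U_T^\top\Sigma_T\|_F^2\geq\beta rs$ with probability at least $1/3$. Then $M\geq\beta nk/36$.
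\end{enumerate}
\end{lemma}
\begin{proof}
(i) We have $E_T=I_T+\Phi\Phi^\top/k$, where $\Phi$ collects the columns of $I_T\Sigma_{T'}$ for the sets $T'$ in the other partitions. Each row of $\Phi$ has at most $k$ nonzero entries, and each column has at most $12k$. The claim follows from (F3), $k\geq\log_2n$ and Markov's inequality.

(ii) Let $U$ be a fixed matrix with at most $r$ orthonormal columns, $\varsigma$ a column of some $\Sigma_T$, and $z$ an independent standard Gaussian vector. Then
\[
\E\exp\big(\|U^\top\varsigma\|_2^2/4\big)=\E\exp\big(z^\top U^\top\varsigma/\sqrt2\big)\leq\E\exp\big(\|z\|_2^2/4\big)\leq2^{r/2}.
\]
Let $Y=\sum_T\|U_T^\top\Sigma_T\|_F^2$, and condition on the shared randomness. The $r|\calT|$ columns are independent, so summing over the $2^M$ possible strings gives $\E e^{Y/4}\leq2^{M+r^2|\calT|/2}$. By Jensen's inequality, $\E Y\leq3M+2r^2|\calT|$. On the other hand, $\E Y\geq\beta rs|\calT|/3$. Therefore $3M\geq\beta rs|\calT|/6=\beta kqs/6\geq\beta nk/12$.
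\end{proof}

To expose the set $T$, we let $A_T$ have a constant value $\alpha$ on $T$ and a very large value elsewhere. As the latter value tends to infinity, $G$ converges to $I_TBI_T/\alpha$, uniformly in the signs. We can thus fix $A_T$, independently of the signs, so that the difference is as small as we wish.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $k$ and $s$ be positive integers with $\log_2n\leq k\leq s\leq\sqrt{nk}$, and let $0<\lambda\leq1$ and $\eta>0$. Consider the pairs $(A,B)$ with $A$ positive diagonal and
\[
I\preceq B\preceq(n+1)I,\qquad\lambda_2(G)\leq\lambda,\qquad\lambda_{s+1}(G)\leq\eta .
\]
If, for each such pair, an $M$-bit scheme returns with probability at least $2/3$ a positive definite $P$ with $\kappa(P,S)\leq c\lambda s/k$, then $M\geq cnk$.
\end{theorem}
\begin{proof}
Condition numbers are at least one, so we may assume $s\geq k/c$. Use \eqref{eq:hard} with $r=1$, write $\varsigma=\Sigma_T$, and take $\alpha=2C_0/\lambda$. On the event in Lemma \ref{lem:hard}(i), the pair $(A_T,B)$ satisfies the hypotheses. With probability at least $1/2$, this event occurs and the decoder succeeds. We then rescale its output so that $P\preceq S\preceq KP$, where $K=c\lambda s/k$.

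Let $v$ be a leading unit eigenvector of $I_TPI_T$, and let $\pi$ be its eigenvalue. The vector $v$ does not depend on the rescaling. Since $I_TSI_T=k^{-1}\varsigma\varsigma^\top+E_T+\alpha I_T$, we have $\pi\geq s/(kK)=1/(c\lambda)$. The component $v'$ of $v$ orthogonal to $\varsigma$ is supported on $T$ and satisfies
\[
\pi\|v'\|_2^4=\pi(v^\top v')^2\leq\|v'\|_P^2\leq\|v'\|_S^2\leq\frac{3C_0}\lambda\|v'\|_2^2 .
\]
Thus $\|v'\|_2^2\leq3C_0c\leq1/2$ for small $c$, which means that $(v^\top\varsigma)^2\geq s/2$. Lemma \ref{lem:hard}(ii) with $U_T=v$ and $\beta=1/2$ completes the proof.
\end{proof}

On these pairs, $\theta_k\leq\lambda s/k+n\eta$. The linear dependence on the height and length of the tail in Theorem \ref{thm:main} is therefore sharp for all heights up to one and all lengths between $k$ and $\sqrt{nk}$, apart from logarithmic factors in the storage. The choice $\lambda=1$ and $s=\lfloor\sqrt{nk}\rfloor$ gives the following consequence, in which the benchmark is merely the scaled truncation of rank one.

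\begin{corollary}
Let $\log_2n\leq k\leq n$. Suppose that, for each pair $(A,B)$ with $A$ positive diagonal and $I\preceq B\preceq(n+1)I$, a scheme achieves $\kappa(P,S)\leq\frac c4\sqrt{n/k}\,(1+\lambda_2(G))$ with probability at least $2/3$. Then it uses at least $cnk$ bits.
\end{corollary}

We conclude this section by showing that the exponents of $n$ and $r$ in Theorem \ref{thm:div} are optimal, even for $\varepsilon=1$.

\begin{theorem}\label{thm:lowerdiv}
There is an absolute constant $c>0$ with the following property. Let $1\leq r\leq cn$. Suppose that, for each pair $(A,B)$ with $A$ positive diagonal and $I\preceq B\preceq(n+1)I$, an $M$-bit scheme returns with probability at least $2/3$ a matrix $X\succeq0$ with $\rank(X)\leq r$ and
\[
\DLD(Q(I+X)Q,S)\leq2\Delta_r+r .
\]
Then $M\geq cn^{4/3}r^{2/3}$.
\end{theorem}
\begin{proof}
Fix a constant $h\geq1$ with $\gamma(h/2)\geq6$. Let $k$ be the largest multiple of $r$ not exceeding $c_1n^{1/3}r^{2/3}$, and let $s=\lfloor\sqrt{nk}\rfloor$. Given $c_1\leq1$, a small enough $c$ ensures that $k\geq\frac12c_1n^{1/3}r^{2/3}\geq\log_2n$, so \eqref{eq:params} holds. Moreover, $k/s\leq2\sqrt{c_1}$ and $k^2/s\leq2c_1^{3/2}r$. We can therefore choose the absolute constant $c_1$ so that $b=C_0hk/s$ satisfies
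\[
b\leq1/2,\qquad sb^2\leq r,\qquad s\geq32hr .
\]
Take $\alpha=s/(hk)$. On the event in Lemma \ref{lem:hard}(i),
\[
I_TGI_T=\frac hs\Sigma_T\Sigma_T^\top+\frac{E_T}\alpha,\qquad0\preceq\frac{E_T}\alpha\preceq bI_T .
\]
If the entries of $A_T$ outside $T$ are large enough, this and \eqref{eq:gamma} give
\begin{equation}\label{eq:bulk}
\Delta_r\leq\frac12\sum_{j>r}\lambda_j(G)^2\leq r,\qquad G\preceq\frac hs\Sigma_T\Sigma_T^\top+I .
\end{equation}

Next, $\E\|s^{-1}\Sigma_T^\top\Sigma_T-I\|_F^2\leq r^2/s\leq r/32$. With probability at least $3/4$, this squared norm is at most $r/8$, and then at least $r/2$ eigenvalues of $s^{-1}\Sigma_T^\top\Sigma_T$ are at least $1/2$. By interlacing, $\sum_{j\leq r}\gamma(\lambda_j(G))\geq(r/2)\gamma(h/2)\geq3r$. With probability at least $1/3$, both events occur and the decoder succeeds. In that case \eqref{eq:gain} and \eqref{eq:bulk} give
\[
g(X)\geq\sum_{j\leq r}\gamma(\lambda_j(G))-\Delta_r-r\geq r .
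\]

Let $U$ be an orthonormal basis of the range of $X$, and write $X_U=U^\top XU$ and $G_U=U^\top GU$. Since $U^\top(I+G)^{-1}U\succeq(I+G_U)^{-1}$ and $X_U\succeq0$,
\[
g(X)\leq\sum_j\gamma(\lambda_j(G_U))-\DLD(I+X_U,I+G_U)\leq\frac14\Tr(G_U).
\]
Hence $\Tr(G_U)\geq4r$, and \eqref{eq:bulk} yields $\|U^\top\Sigma_T\|_F^2\geq3rs/h$. Lemma \ref{lem:hard}(ii) with $\beta=3/h$ gives $M\geq nk/(12h)$.
\end{proof}

\section{Summary \& Outlook}\label{sec:summary}

We have determined how much is lost by compressing $B$ before the diagonal matrix $A$ is known. The nonscaled truncation can lose an unbounded factor in the condition number. A fixed sketch of rank $m$ loses a factor of order $n/m$, up to a logarithm, and no fixed matrix of that rank does better. Splitting $B$ in a balanced scaling and letting $A$ select the rows of one factor reduces the loss to $\sqrt{n/m}$, which is optimal up to logarithmic factors among all summaries of comparable size. For near-minimisation of the divergence with the additive tolerance $\varepsilon r$, the corresponding storage is $n^{4/3}r^{2/3}$.

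Several questions remain. The sketch of Section \ref{sec:sketch} is inexpensive, but our procedure for balancing $B$ uses dense eigendecompositions, and a version based on products with $B$ would be needed for large problems. We have not tested the preconditioners numerically. We have also not determined the exact logarithmic factors or the dependence on $\varepsilon$, and Theorem \ref{thm:lower} shows the bound $1+\theta_r$ to be sharp only for tails of height at most one. Finally, our lower bounds assume that the set-up has no access to $B$. It would be useful to know how the required storage falls when a few products with $B$ are allowed for each new $A$.

\end{document}
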